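# Limits of Symmetrization in Chopstick Auctions with Uniform Object Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaźmierowski and Dziubiński compute Nash equilibria (NE) of chopstick auctions and "more than opponent" games with uniform values by symmetrizing the game and running the double oracle algorithm. Their oracle enumerates integer partitions. For both games, we prove lower bounds on the number of iterations and on the cost of the oracle. Let $n$ be the number of battlefields and $D$ the larger budget.

First, we construct instances, with unequal budgets, in which every exact NE uses $2^{\Omega(\sqrt n)}=2^{\Omega(D^{1/3})}$ symmetric strategies. Hence no algorithm can list an NE in time polynomial in $n$ and $D$. Second, under the Exponential Time Hypothesis, a best response to a given mixture of symmetric strategies cannot be found in time $2^{o(\sqrt D)}$ times a polynomial, even with equal budgets. This matches enumeration. Third, with equal budgets and any fixed $\varepsilon\in(0,1/2)$, it is NP-hard to find a response with payoff at least $\varepsilon$, even when payoff $1-\varepsilon$ is attainable. With equal budgets, payoff at least $0$ is always attainable in polynomial time.

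## 1 Introduction

A party contesting a parliamentary election needs a majority of the seats and gains little from further ones. A bidder in a chopstick auction values the objects only if she obtains more than half of them. Such situations are modelled as conflicts with multiple battlefields, in which two players divide their budgets among the battlefields and the local outcomes are aggregated into a single win, draw or loss. The aggregation is not linear, so the polynomial time algorithms for the Colonel Blotto game do not apply.

When all battlefields have the same value, the players may restrict themselves to *symmetric strategies*, which place a multiset of bids in uniformly random order. Kaźmierowski and Dziubiński [13] build their method on this fact. Their *clash matrix algorithm* evaluates a pair of symmetric strategies in polynomial time. They combine it with the double oracle algorithm (DOA), in which a best response is found by scanning up to $2^{O(\sqrt D)}$ symmetric strategies. They leave the complexity of computing an NE open.

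The method would run in polynomial time if it needed few iterations and had a fast oracle. In this paper we show that both requirements fail in the worst case, the second under standard complexity assumptions. The following results hold for both aggregation functions studied in [13].

1. **Every exact equilibrium can be large** (Theorem 1). For every even $n\ge4$ there are budgets of order $n^2$, in ratio close to $2:1$, for which the weaker player must use a separate symmetric strategy for each partition of $n/2$. This is unconditional, and it applies to every algorithm that outputs an NE as a list.
2. **Enumeration is an essentially optimal oracle** (Theorem 2). Under the Exponential Time Hypothesis (ETH), the exponent $O(\sqrt D)$ cannot be replaced by $o(\sqrt D)$, even with equal budgets. The same construction gives, unconditionally, symmetrized payoff matrices of rank $2^{\Omega(\sqrt D)}$.
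3. **Approximate oracles cannot beat imitation** (Theorem 3). With equal budgets, a player secures payoff $0$ by copying the best of the strategies that her opponent uses. Unless P = NP, no polynomial time oracle guarantees a positive constant, even when an almost certain win is available.

### 1.1 Related literature

Chopstick auctions were studied by Szentes and Rosenthal [17], and symmetrization goes back to Hart [10]. Weinstein [18] considers the continuous majority game on three battlefields, including unequal budgets. With linear aggregation, an NE can be computed in polynomial time [1, 5]. The symmetrized payoff is then bilinear in the histograms of the bids, so $D+1$ symmetric strategies suffice by Carathéodory's theorem. Behnezhad et al. [4] give approximation schemes for strategies of constant support. The recent PPAD-hardness results [6, 16] concern Blotto games with additive payoffs outside the two-player zero-sum case.

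The closest earlier result is Proposition 1 of [13], which follows Behnezhad et al. [3] and shows that finding an exact best response is NP-hard. That reduction identifies individual battlefields with the sets of a coverage instance and uses very unequal budgets. The opponent's strategy is not symmetric, so the reduction does not apply to the queries that the algorithm of [13] makes. Our reductions produce symmetric strategies and equal budgets.

DOA is due to McMahan et al. [15]. Zhang and Sandholm [19] prove exponential lower bounds for it in specially designed stochastic and extensive-form games. Our instances have a fixed payoff rule and are specified by three integers.

Theorem 3 uses the hardness of agnostic learning proved by Feldman et al. [8], Bolthausen's combinatorial central limit theorem [7], and the uniform distribution on even bids from Hart's analysis [10].

Section 2 recalls the model, and Section 3 describes when a player wins with certainty. Section 4 treats the size of equilibria. Sections 5 and 6 treat exact and approximate best responses, and Section 7 concludes.

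## 2 Model

Players A and B have budgets $D_A$ and $D_B$, and $D=\max(D_A,D_B)$. An *allocation* is a vector of $n$ non-negative integer bids that sum to the player's budget. Given two allocations, let $k_W$, $k_L$ and $k_T$ count the battlefields on which A bids more than B, less than B, and the same as B. The game is zero-sum, and the payoff of A is one of
$$f_{cho}=[k_W>n/2]-[k_L>n/2],\qquad f_{mto}=\operatorname{sign}(k_W-k_L),$$
where $[\varphi]$ is the indicator of a condition $\varphi$. For an integer $k$ we write $[k]=\{1,\dots,k\}$.

A *symmetric strategy* plays a uniformly random permutation of one allocation. We identify it with the **non-decreasing** vector $x_1\le\dots\le x_n$ of its bids. We write $\Pi(x,y)$ for the expected payoff of A when she plays the symmetric strategy $x$ and B plays $y$, and we extend $\Pi$ to mixtures. This defines the *symmetrized game*. In an $\varepsilon$-NE, neither player can gain more than $\varepsilon$ by deviating.

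Let $p(m)$ be the number of partitions of $m$, and $p(m,h)$ the number of those with all parts at most $h$. By [9], $p(m)=\exp\big((\pi\sqrt{2/3}+o(1))\sqrt m\big)$. Each player has at most $p(D)$ symmetric strategies.

**Definition 1 (Symmetric best response).** An instance of $SBR_f$ consists of $n$, $D_A$ and $D_B$, written in unary, and a mixed strategy $\xi$ of B, given as a list of symmetric strategies with rational probabilities. The task is to find $x$ maximizing $\Pi(x,\xi)$.

This is the problem solved by the oracle of [13]. Enumeration with the clash matrix algorithm solves it in time $2^{O(\sqrt D)}$ times a polynomial in the input length.

## 3 Winning with certainty

In Sections 3–5 the number of battlefields is even, $n=2m$. We put $\kappa=0$ for $f_{cho}$ and $\kappa=1$ for $f_{mto}$. To avoid defeat, B should meet the lowest bids of A with his own highest bids, as in the classical horse racing story of Tian Ji.

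**Definition 2 (Covering).** A strategy $y$ of B *covers* a strategy $x$ of A if $y_{m+i}\ge x_i+\kappa$ for all $i\in[m]$.

**Lemma 1.**

(a) *If $y$ covers $x$, then some arrangement of the bids gives A payoff at most $0$. In particular, $\Pi(x,y)<1$.*

(b) *Suppose that $f=f_{cho}$, or that $x_1\ge1$ and $y_m=0$. If $\Pi(x,y)<1$, then $y$ covers $x$.*

*Proof.* (a) Match $x_i$ with $y_{m+i}$ for $i\in[m]$. Then $k_W\le m$, and for $f_{mto}$ also $k_L\ge m$.

(b) Take an arrangement with payoff below $1$. For $f_{cho}$, there are $m$ battlefields that A does not win. For $f_{mto}$, she wins $m$ battlefields on which B bids zero, so she must lose the other $m$. In both cases there are $m$ battlefields on which the bid of B exceeds that of A by at least $\kappa$. On at least $m-i+1$ of them A bids at least $x_i$. So at least $m-i+1$ bids of B are at least $x_i+\kappa$, which means that $y_{m+i}\ge x_i+\kappa$. ∎

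## 4 Size of equilibria

### 4.1 Lower bound

We give B just enough resources to cover any single strategy of A. Player A then has many strategies that B can stop only by guessing them exactly.

**Example 1.** Take $f_{cho}$ with $n=6$, $D_A=15$ and $D_B=6$. Each strategy on the left wins with certainty against every strategy of B except the one next to it.

| Player A | Player B |
|---|---|
| $(0,3,3,3,3,3)$ | $(0,0,0,0,3,3)$ |
| $(1,2,3,3,3,3)$ | $(0,0,0,1,2,3)$ |
| $(2,2,2,3,3,3)$ | $(0,0,0,2,2,2)$ |

The rows correspond to the partitions $3$, $2+1$ and $1+1+1$.

**Theorem 1.** *Let $f\in\{f_{cho},f_{mto}\}$, $m\ge1$ and $h\ge2$, and put*
$$n=2m,\qquad D_A=m(2h-1),\qquad D_B=m(h-1+\kappa).$$
*In every NE of the symmetrized game, B plays at least $p(m,h)$ symmetric strategies with positive probability. The same holds in every $\varepsilon$-NE with $\varepsilon\le(5h)^{-n}$.*

*Proof.* We first show that, in equilibrium, no strategy of A wins with certainty. Every strategy $x$ of A satisfies
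$$x_1+\dots+x_m\le m(h-1).$$
This is clear if $x_m\le h-1$. Otherwise the $m$ highest bids use at least $mh$ resources, which leaves at most $m(h-1)$. So B can afford to cover $x$.

Let $Q$ be the number of allocations of B. Since $D_B\le nh/2$,
$$Q\le\binom{D_B+n}{n}\le\big(e(1+h/2)\big)^n\le(3h)^n.$$
The uniform distribution on these allocations is a mixture of symmetric strategies. By Lemma 1(a), it holds every allocation of A to an expected payoff of at most $1-1/Q$.

Let $(\xi^A,\xi^B)$ be an $\varepsilon$-NE. Since B may deviate to the uniform distribution, $\Pi(\xi^A,\xi^B)\le1-1/Q+\varepsilon$. Since A may deviate to any $x$,
$$\Pi(x,\xi^B)\le1-1/Q+2\varepsilon<1\quad\text{for all }x.\tag{1}$$

Now take a partition $h\ge\lambda_1\ge\dots\ge\lambda_m\ge0$ of $m$, padded with zeros, and define the feasible strategies
$$x^\lambda=(h-\lambda_1,\dots,h-\lambda_m,\ h,\dots,h),$$
$$y^\lambda=(0,\dots,0,\ h-\lambda_1+\kappa,\dots,h-\lambda_m+\kappa).$$
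We claim that $\Pi(x^\lambda,y)<1$ only if $y=y^\lambda$.

Consider an arrangement of $x^\lambda$ and $y$ with payoff below $1$, and let $J$ be the set of battlefields that A does not win. Then $|J|=m+s$ for some $s\ge0$. For $f_{mto}$ we also have $k_L\ge k_W=m-s$. The bids of A on $J$ sum to at least $m(h-1)+sh$. Player B at least matches each of them and exceeds at least $\kappa(m-s)$ of them. Hence
$$D_B\ \ge\ m(h-1)+sh+\kappa(m-s)\ =\ D_B+s(h-\kappa).$$
As $h>\kappa$, we get $s=0$, and all the estimates are tight. Thus $J$ carries the $m$ lowest bids of A, player B exceeds each of them by exactly $\kappa$, and he bids zero elsewhere. This proves the claim.

By (1) and the claim, $\xi^B$ gives positive probability to every $y^\lambda$. These $p(m,h)$ strategies are distinct. ∎

The proof applies equally to the game without symmetrization, where it gives $p(m,h)$ allocations no two of which are permutations of each other.

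**Corollary 1.** *For either aggregation function, no algorithm lists an NE of the symmetrized game in time polynomial in $n$ and $D$. None lists an $\varepsilon$-NE in time polynomial in $n$, $D$ and $\log(1/\varepsilon)$. On an infinite family of instances, DOA needs $2^{\Omega(\sqrt n)}=2^{\Omega(D^{1/3})}$ iterations to reach an NE, for every initial pair of symmetric strategies and every choice of responses.*

*Proof.* Take $m=h^2$, so that $n=2h^2$ and $D=\Theta(h^3)$. Every subset of $\{2,\dots,h\}$ can be completed with ones to a partition of $m$. Hence $p(m,h)\ge2^{h-1}$. For $\varepsilon=(5h)^{-n}$, the quantity $\log(1/\varepsilon)$ is polynomial in $h$. Finally, an iteration of DOA adds at most one strategy of B. ∎

Taking $h=m$ gives the bound $p(n/2)$ announced in the introduction. For instance, every NE of the chopstick auction with $200$ objects and budgets $19900$ and $9900$ uses at least $p(100)=190{,}569{,}292$ symmetric strategies.

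Some requirement of high accuracy is necessary. By sampling [2, 14], there is always an $\varepsilon$-NE that uses $O(\sqrt D/\varepsilon^2)$ symmetric strategies.

### 4.2 Sharpness of the construction

The proof of Theorem 1 used only that B must avoid certain defeat. For that requirement, in chopstick auctions with $n$ even, our instances are the worst possible up to an additive polynomial term.

**Proposition 1.** *Let $f=f_{cho}$, $n=2m$, $D_A\ge1$ and $h=\lceil D_A/n\rceil$. If the value of the game is less than $1$, then B has a mixture $\xi$ of at most $p(m,h)+(nD_A)^{O(1)}$ symmetric strategies such that $\Pi(x,\xi)<1$ for all $x$.*

*Proof.* Write $D_A=nh-s$ with $0\le s<n$, and let $s'=\min(s,m)$. By Lemma 1(b), player B can cover the most even strategy of A. Hence $D_B\ge mh-s'$.

Take any strategy $x$. Put $t=x_m$ and $\lambda_i=t-x_i$ for $i\in[m]$. Then $\lambda$ is a partition with parts at most $t$, and its size satisfies $|\lambda|\ge nt-D_A=2m(t-h)+s$. Suppose that $\mu$ is a partition with $\mu_i\le\lambda_i$ for all $i$ and
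$$|\mu|\ge m(t-h)+s'.\tag{2}$$
Then the $m$ bids $t-\mu_i$ cost at most $D_B$. Adding $m$ zeros and putting the unused budget on the highest bid gives a strategy that covers $x$ and depends only on $(t,\mu)$. We choose $\mu$ as follows.

- If $t<h$, take $\mu$ empty.
- If $t=h$, take $\mu$ of size exactly $s'$. There are at most $p(s',h)\le p(m,h)$ possibilities.
- If $t>h$, the right side of (2) is at most $\frac23|\lambda|$, because $s'\le m(t-h)$. Let $G=\{\lceil1.2^i\rceil:i\ge0\}$. In the Young diagram of $\lambda$, round all non-zero row lengths down to $G$, and then do the same with the columns. The result $\mu$ has $|\mu|\ge|\lambda|/1.44\ge\frac23|\lambda|$. It is determined by its set of row lengths, a subset of $G\cap[D_A]$, and its set of column lengths, a subset of $G\cap[m]$. This leaves $(nD_A)^{O(1)}$ possibilities.

Since $t\le D_A$, we obtain a family of the stated size that covers every $x$. By Lemma 1(a), the uniform mixture on it is as required. ∎

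## 5 Complexity of finding the best symmetric response

A symmetric opponent cannot test what A bids on a given battlefield. By Lemma 1, however, he can test her $i$-th lowest bid, and this is enough to encode a graph.

**Theorem 2.** *Let $f\in\{f_{cho},f_{mto}\}$, and consider instances of $SBR_f$ with $D_A=D_B=D$. It is NP-hard to decide whether some response has payoff $1$. Unless ETH fails, this cannot be decided in time $2^{o(\sqrt D)}$ times a polynomial in the input length.*

*Proof.* We reduce from Vertex Cover, which is NP-hard and, under ETH, has no $2^{o(N)}$ time algorithm on graphs with $N$ vertices [12]. Take a graph on $[N]$, with $N\ge2$, and a bound $0\le k\le N$. Put
$$m=N+2,\qquad n=2m,\qquad b_i=\min(i,N+1),\qquad D=k+\sum_{i=1}^nb_i.$$
Then $D=k+N(N+1)/2+(N+1)(N+4)$, so $D=\Theta(N^2)$ and $D\ge m(m+1)$. Let $H=\lfloor D/(m+1)\rfloor\ge m$. Every strategy $x$ has $x_m\le H$, since $m+1$ of its bids are at least $x_m$.

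Call a non-decreasing vector $c\in\{0,\dots,H\}^m$ with $c_m=H$ a *test*. Let $y(c)$ consist of $m$ zeros and the bids $c_i+\kappa$, with the unused budget added to the last bid. This is feasible because $m(H+1)\le(m+1)H\le D$. As $x_m\le H$ always holds,
$$y(c)\text{ covers }x\iff x_i\le c_i\text{ for all }i\in[m].\tag{3}$$

We use two kinds of tests.

- For $i\in[N+1]$, take $i$ copies of $i-1$, followed by copies of $H$. A strategy $x$ is not covered exactly when $x_i\ge i$.
- For an edge $\{u,v\}$ with $u<v$, take $u$ copies of $u$, then $v-u$ copies of $v$, followed by copies of $H$. A strategy $x$ is not covered exactly when $x_u>u$ or $x_v>v$.

Let $\xi$ be uniform on the corresponding strategies $y(c)$.

Suppose that $\Pi(x,\xi)=1$. By Lemma 1(a), none of these strategies covers $x$. The tests of the first kind and the monotonicity of $x$ give $x_i\ge b_i$ for all $i\in[n]$. By the choice of $D$, at most $k$ of these inequalities are strict. The tests of the second kind show that $\{u\in[N]:x_u>u\}$ is a vertex cover, and it has size at most $k$.

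Conversely, extend a vertex cover of size at most $k$ to a cover $C\subseteq[N]$ of size exactly $k$. Define $x^C_i=b_i+[i\in C]$. This vector is positive and non-decreasing, sums to $D$, and is covered by none of the strategies above. By Lemma 1(b), $\Pi(x^C,\xi)=1$.

The instance has size polynomial in $N$, and $\sqrt D=\Theta(N)$. Both claims follow. ∎

The algorithms of [1, 5] represent strategies by vectors of polynomial dimension on which the payoff is bilinear. The same construction shows that symmetrization does not produce such a representation.

**Proposition 2.** *For either aggregation function and infinitely many $D$, there is a symmetrized game with $D_A=D_B=D$ and $n=\Theta(\sqrt D)$ whose payoff matrix has rank $2^{\Theta(\sqrt D)}$.*

*Proof.* Use the parameters above with $k=\lfloor N/2\rfloor$. For each $k$-element set $C\subseteq[N]$, consider $x^C$ and the test $c^C=(x^C_1,\dots,x^C_{m-1},H)$. By Lemma 1 and (3), the number $1-\Pi(x^C,y(c^{C'}))$ is non-zero exactly when $C\subseteq C'$, that is, when $C=C'$. So a submatrix of the payoff matrix differs from the all-ones matrix by a non-singular diagonal matrix. Its rank is at least $\binom Nk-1=2^{\Omega(\sqrt D)}$. The rank of the whole matrix is at most $p(D)$. ∎

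## 6 Complexity of approximating the best symmetric response

Theorem 2 does not exclude a fast oracle with a small additive error. With equal budgets there is a trivial guarantee.

**Observation 1.** *If $D_A=D_B$, then $\Pi(\xi,\xi)=0$. So some strategy in the support of $\xi$ has payoff at least $0$ against $\xi$, and the clash matrix algorithm finds it in polynomial time.*

**Theorem 3.** *Let $f\in\{f_{cho},f_{mto}\}$ and fix $\varepsilon\in(0,1/2)$. Given an instance of $SBR_f$ with $D_A=D_B$ in which some response has payoff at least $1-\varepsilon$, it is NP-hard to find a response with payoff at least $\varepsilon$.*

We prove this in the rest of the section. Player B uses small perturbations of a strategy that is optimal under linear aggregation. The expected margin of A is then an affine function of the perturbation, and winning against most perturbations amounts to finding a good halfspace.

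### 6.1 Tools

We reduce from the following problem.

**Fact 1** ([8, Theorem 1.1]). *Fix $\eta>0$. Given a list of labelled examples $(z,\ell)\in\{0,1\}^d\times\{-1,1\}$, it is NP-hard to find a halfspace that labels a fraction $1/2+\eta$ of them correctly, even if some conjunction of literals labels a fraction $1-\eta$ correctly.*

Here the label $1$ stands for "true". We also need Hoeffding's variance formula and Bolthausen's bound.

**Fact 2** ([11, 7]). *Let $(a_{ij})$ be a real $n\times n$ matrix, $\rho$ a uniformly random permutation, and $X=\sum_ia_{i\rho(i)}$. Let $\tilde a_{ij}$ be $a_{ij}$ minus its row mean, minus its column mean, plus the overall mean. Then $\operatorname{Var}X=\sum\tilde a_{ij}^2/(n-1)$. If this is positive, the distribution function of $X$ differs from the normal one with the same mean and variance by at most*
$$\frac{K\sum|\tilde a_{ij}|^3}{n(\operatorname{Var}X)^{3/2}},$$
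*where $K$ is an absolute constant.*

The matrix $\tilde a$ is the orthogonal projection of $a$ onto the matrices with zero row and column sums. Therefore
$$\operatorname{Var}X=\frac{\sum_{i,i',j,j'}(a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'})^2}{4n^2(n-1)}\le\frac{\sum_{i,j}a_{ij}^2}{n-1}.\tag{4}$$
If $|a_{ij}|\le1$, then $|\tilde a_{ij}|\le4$, and the error in Fact 2 is $O(1/\sqrt{\operatorname{Var}X})$.

Put $S=k_W-k_L$. Put $T=k_T$ for $f_{cho}$ and $T=0$ for $f_{mto}$. In both games the payoff of A equals
$$[S>T]-[S<-T].\tag{5}$$
Applying (4) to the clash matrix $a_{ij}=\operatorname{sign}(x_i-y_j)$ and to the matrix $[x_i=y_j]$ gives
$$\operatorname{Var}S\le2n,\qquad\operatorname{Var}T\le2\,\mathbb ET.\tag{6}$$

### 6.2 The reduction

Take an instance of Fact 1 with $\eta=\varepsilon/4$. Let $r=d+1$, append a coordinate $z_r=1$ to every example, and put
$$q=6r-3,\quad L=q^{12},\quad M=q^{17},\quad n=(q+1)M,\quad D_A=D_B=qn.$$
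By first padding the examples with zero coordinates, we may assume that $q$ exceeds any given constant. All constants hidden in $O(\cdot)$ below are absolute.

Let $y^0$ contain $M$ copies of each of the bids $0,2,\dots,2q$. These sum to $qn$. For an example $(z,\ell)$ and an *amplitude* $a\in[q]$, obtain $y(z,\ell,a)$ from $y^0$ as follows. For each $k\in[r]$, change the multiplicities of the bids $6k-4$, $6k-2$ and $6k$ by
$$a\ell z_kL\cdot(1,-2,1).$$
This preserves the number of bids and their sum. Each multiplicity changes by at most $2qL=\delta M$, where $\delta=2q^{-4}$. The mixed strategy $\xi$ chooses an example and an amplitude uniformly and independently. The construction takes polynomial time.

Define
$$\gamma_k(t)=\operatorname{sign}(t-6k+4)-2\operatorname{sign}(t-6k+2)+\operatorname{sign}(t-6k).$$
At $t=6k-4,\dots,6k$ this function takes the values $1,2,0,-2,-1$, and it vanishes at all other integers. For $y=y(z,\ell,a)$ and an integer $t\ge0$,
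$$\sum_j\operatorname{sign}(t-y_j)=M\big(\min(t,2q+1)-q\big)+a\ell L\sum_kz_k\gamma_k(t).\tag{7}$$
Consequently, when $x$ meets $y(z,\ell,a)$,
$$\mathbb ES=\beta+a\ell\,u(z),\tag{8}$$
where
$$\beta=\frac Mn\sum_i\big(\min(x_i,2q+1)-q\big)\le0,\qquad u(z)=\frac Ln\sum_kz_k\sum_i\gamma_k(x_i).$$

### 6.3 From a conjunction to a response

**Lemma 2.** *If a conjunction labels a fraction $1-\eta$ of the examples correctly, then some $x$ has $\Pi(x,\xi)\ge1-2\eta-8/q^2$.*

*Proof.* One minus twice the number of violated literals is a linear form $w\cdot z$, with $w\in\mathbb Z^r$ and $\sum_k|w_k|\le4d+1\le q$. Every correctly labelled example has $\ell\,(w\cdot z)\ge1$.

For each $k$, let $x$ contain $q^{16}|w_k|$ bids equal to $6k-3$ if $w_k>0$, or equal to $6k-1$ if $w_k<0$. These are at most $M\le n/2$ bids, each at most $q+2$. Set all the other bids to $1$. So far we have spent at most $n+(q+1)M=2n$.

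All these bids are odd, $q$ is odd, and all multiplicities are divisible by $q$. So the unused budget is a multiple of $2q$. It is less than $qn$, and we spend it by raising fewer than $n/2$ of the ones to $2q+1$.

All bids of B are even, so $T=0$. Moreover $\beta=0$ and $u(z)=(2Lq^{16}/n)\,(w\cdot z)$. On a correctly labelled example, (8) gives $\mathbb ES\ge q^{10}$, while (6) gives $\operatorname{Var}S\le4q^{18}$. By Chebyshev's inequality, $\Pr(S\le0)\le4/q^2$. Overall, A fails to win with probability at most $\eta+4/q^2$. ∎

### 6.4 From a response to a halfspace

Fix any strategy $x$, and let $u$ be as in (8). Consider the halfspaces $g(z)=\operatorname{sign}(u(z)-\theta)$, where $\theta$ is not a value of $u$ on an example. Let $\alpha$ be the largest average of $\ell g(z)$ over the examples, among all such $g$. A maximizing $g$ can be found in polynomial time. Both constant labellings occur among these halfspaces, so $\alpha\ge|\mathbb E\ell|\ge0$.

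**Lemma 3.** $\Pi(x,\xi)\le\alpha+O(1/q)$.

*Proof.* Let $s$ be the standard deviation of $S$, and $\tau$ the mean of $T$, when $x$ meets $y^0$. Neither depends on the example or on the amplitude.

**Case 1: $s<q^5$.** We show that $x$ is almost constant. Truncate its bids at $2q+1$, which changes no comparison with a bid of B. Let $t$ be the most frequent truncated bid and $\nu$ the number of the remaining bids.

For integers $0\le t'<t''\le2q+1$, the function
$$v\mapsto\operatorname{sign}(t''-v)-\operatorname{sign}(t'-v)$$
is not constant on $\{0,2,\dots,2q\}$. Indeed, its values sum to $t''-t'>0$. If it were constant, it would be non-zero at $0$ and at $2q$, which forces $t'=0$ and $t''\ge2q$. But then it equals $1$ at $v=0$ and $2$ at $v=2$.

At least $n\nu$ ordered pairs $(i,i')$ have different truncated bids. For each such pair and each $j$, there are therefore at least $M$ indices $j'$ that give a term of at least $1$ in the fourfold sum in (4). Thus
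$$s^2\ge\frac{n\nu\cdot nM}{4n^3}=\frac{\nu}{4(q+1)},$$
and $\nu\le8q^{11}<L/2$. Since $(n-\nu)t\le qn$ and $n>(q+1)\nu$, we also have $t\le q$.

In every arrangement of $x$ against $y(z,\ell,a)$, the margin $S$ is within $2\nu$ of the sum (7).

- If $t<q$, then $S\le-M+2qL+2\nu<0$, so the payoff is at most $0$.
- If $t=q=6r-3$, the sum (7) equals $2a\ell L$. Also $T\le\nu$, because $q$ is odd. Hence $\ell S\ge2L-2\nu>T$, and by (5) the payoff equals $\ell$.

In both situations $\Pi(x,\xi)\le\alpha$.

**Case 2: $s\ge q^5$.** Let $x$ meet $y=y(z,\ell,a)$. By (4), the variance of $S$ is a quadratic form with non-negative coefficients in the multiplicities of the bids of B. Likewise, $\mathbb ET$ is a linear form in them with non-negative coefficients. So the standard deviation of $S$ lies within a factor $1\pm\delta$ of $s$, and $\mathbb ET$ lies within a factor $1\pm\delta$ of $\tau$.

Let $Z$ be a standard normal variable and put $Y=a\ell u(z)+sZ$. Changing the standard deviation of a normal variable by a factor $1\pm\delta$ changes its distribution function by $O(\delta)$. By Fact 2 and (8), the distribution functions of $S$ and $\beta+Y$ therefore differ by $O(1/s+\delta)=O(1/q)$.

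Next we control the ties. Put $\Delta=\tau/q^3+q^4$, so that $\delta\tau\le\Delta/2$ and $\Delta^2\ge4q\tau$. By (6) and Chebyshev's inequality,
$$\Pr(|T-\tau|>\Delta)\le\frac{4\tau}{(\Delta/2)^2}\le\frac4q.$$
When $|T-\tau|\le\Delta$, the payoff (5) is at most $[S>\tau-\Delta]-[S<-\tau-\Delta]$. This expression is non-decreasing in $S$, and $\beta\le0$. Hence
$$\Pi(x,y)\le\Pr(Y>\tau+\Delta)-\Pr(Y<-\tau-\Delta)+\Pr(|Y-\tau|\le\Delta)+O(1/q).\tag{9}$$

We claim that, for each example, the third probability in (9) is $O(1/q)$ on average over the amplitude.

- If $\tau\le q^2s$, then $\Delta\le2s/q$. The claim follows because the density of $Y$ is at most $1/s$.
- If $\tau>q^2s$, then $\tau>q^7$, so $\Delta\le2\tau/q^3\le\tau/(8q)$. Also $|sZ|\le\tau/(8q)$ except with probability at most $64/q^2$. Outside this exception, $|Y-\tau|\le\Delta$ implies $|a\ell u(z)-\tau|\le\tau/(4q)$. At most one of the $q$ amplitudes satisfies this inequality. Indeed, two would give $|u(z)|\le\tau/(2q)$, and then $|a\ell u(z)|\le\tau/2$ for all $a\in[q]$, a contradiction.

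Now define
$$\psi(v)=\frac1q\sum_{a=1}^q\Big(\Pr(av+sZ>\tau+\Delta)-\Pr(av+sZ<-\tau-\Delta)\Big).$$
This function is odd and non-decreasing, with values in $[-1,1]$. Averaging (9) over amplitudes and examples gives
$$\Pi(x,\xi)\le\mathbb E\big[\psi(\ell u(z))\big]+O(1/q)=\mathbb E\big[\ell\,\psi(u(z))\big]+O(1/q).$$
On a finite set of reals, every non-decreasing function with values in $[-1,1]$ is a convex combination of the functions $\operatorname{sign}(v-\theta)$ with $\theta$ outside that set. Hence the last expectation is at most $\alpha$. ∎

*Proof of Theorem 3.* Choose $q$ so large that $8/q^2$ and the error term of Lemma 3 are both at most $\varepsilon/2$. By Lemma 2, some response has payoff at least $1-\varepsilon$. By Lemma 3, any response with payoff at least $\varepsilon$ has $\alpha\ge\varepsilon/2$. It yields, in polynomial time, a halfspace that labels a fraction $(1+\alpha)/2\ge1/2+\eta$ of the examples correctly. By Fact 1, finding such a halfspace is NP-hard. ∎

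## 7 Conclusions

Symmetrization and the clash matrix algorithm solve both games in time $2^{O(\sqrt D)}$ times a polynomial in $n$. We showed that any algorithm that lists an exact NE needs time $2^{\Omega(D^{1/3})}$ in the worst case. For the exact best response oracle, the exponent $\sqrt D$ is optimal up to a constant factor under ETH. With equal budgets, no polynomial time oracle guarantees a constant improvement over imitation unless P = NP.

Three questions remain. The first is whether an NE can require $2^{\Omega(\sqrt D)}$ symmetric strategies. Proposition 1 suggests that a proof would have to use more than the avoidance of certain defeat. The second is whether superpolynomial supports are ever necessary with equal budgets. The third is the complexity of computing the value, an implicitly described NE, or an NE of constant accuracy, none of which our bounds settle.
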